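# An Architecture-Free Approach to Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what input gradients and input Hessians reveal about a backdoor when nothing is assumed about the network or its training. For Gaussian inputs and any well-conditioned affine trigger of strength $\alpha$, additive or warping, we construct a surrogate trigger in polynomial time from $\tilde O(\alpha^2/(\theta\varepsilon^2)+1/(\theta\varepsilon)^2)$ unlabelled held-out inputs, of which a proportion $\theta$ is poisoned. Up to $\varepsilon$, the surrogate is as effective as the true trigger, and a defence of our choice built against it works equally well on the true attack. The sample size depends on neither the dimension nor the network, and is optimal up to logarithms. In particular, deleting one direction disables any additive trigger. By contrast, deleting leading eigenvectors of a single averaged input Hessian can require exponentially many in $\alpha^2$, and we find the exact asymptotic worst-case efficacy that survives. A version of the recovery theorem holds for arbitrary data distributions.

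## 1 Introduction

Models trained on untrusted data can inherit backdoors. An attacker marks and relabels a small part of the training set, and the mark then controls the prediction at test time. It may be a fixed pattern [Gu et al., 2017] or a slight warp of the image [Nguyen and Tran, 2021].

Many defences try to read the trigger from the model. Wang et al. [2019] and Sun and Kolter [2023] optimise over perturbations, Chan and Ong [2019] use principal components of input gradients, and Cheng et al. [2023] start from a few attack inputs. Granziol and Flynn [2025] propose deleting leading eigenvectors of the input Hessian, and prove alignment with the trigger for ridge regression. Granziol [2026] treats kernel regression with clustered poisons and finds effective attacks with no spectral signature. Other solvable models are analysed by Flynn et al. [2026] and Seddik and Seddik [2026]. For unrestricted networks, backdoors can be cryptographically hidden [Goldwasser et al., 2022], and deciding whether a trigger exists is $\Sigma_2^P$-complete [Wurm, 2026].

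Granziol and Flynn identify two limits of their theory: it covers neither deep architectures nor warping. This paper removes both restrictions within their Gaussian data model. Our main result, Theorem 4.1, shows that the input derivatives of any network recover a working substitute for the trigger from a sample whose size does not grow with the dimension. We know of no earlier guarantee of this kind.

Section 2 sets up the problem. Section 3 determines the worst case of eigenvector deletion. Section 4 gives the recovery theorem and matching lower bounds, and Section 5 treats non-Gaussian data. Full proofs are in the appendices.

## 2 Motivation

Clean inputs are $x\sim N(0,I_p)$. A *model* is any measurable $f:\mathbb R^p\to[0,1]$, read as the probability of predicting the attacker's target class. An affine trigger $x\mapsto Ax+v$ produces inputs with law

$$\nu_u=N(v,I+B),\qquad u=(v,B),\qquad B=AA^T-I.$$

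Additive triggers have $B=0$, and linear warps have $v=0$. The *strength* of the trigger is $\|u\|=(\|v\|^2+\|B\|_F^2)^{1/2}$. Writing $\nu(F)$ for an expectation, its *efficacy* is $\nu_u(f)$. The true trigger has parameter $u_*=(v,B_*)$ and law $\nu_*$, so the poisoned data follow

$$\mu=(1-\theta)\nu_0+\theta\nu_*.$$

Throughout, $Z$ is an independent standard Gaussian vector, $\Phi$ is the standard normal CDF, and $P_S$ is the orthogonal projector onto $S$.

### 2.1 Why the data alone cannot reveal the trigger

Take an additive trigger $v\sim N(0,\frac{\alpha^2}{2p}I)$, draw $n$ inputs, and even disclose which are poisoned. Given $T$ poisoned inputs, the posterior mean of $v$ has expected squared norm at most $T\alpha^4/(4p)$. The posterior covariance is at most $\frac{\alpha^2}{2p}I$. Hence every $k$-dimensional subspace $S$ computed from the data satisfies

$$\mathbb E\|P_Sv\|^2\le\frac{\theta n\alpha^4}{4p}+\frac{k\alpha^2}{2p}.\tag{1}$$

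For $k\ll p$, capturing a fixed share of the trigger therefore needs $n\gtrsim p/(\theta\alpha^2)$.

### 2.2 An intuitive account of what the network adds

Let $y\sim\nu_*$. The point $\rho y+\sqrt{1-\rho^2}Z$ has law $N(\rho v,I+\rho^2B_*)$. One triggered input thus lets us probe the network along a whole path from clean to triggered data, without knowing the trigger.

If the attack works, the output must change along this path. The input gradient accounts for the change due to $v$, and the input Hessian for the change due to $B_*$. After averaging over $Z$, both have norms bounded independently of $p$. They therefore give a short vector that correlates with $u_*$, whereas $y$ itself has length of order $\sqrt p$.

## 3 Spectral approach to trigger removal

We first analyse eigenvector deletion for additive triggers. Let

$$M=\mathbb E_{y\sim\mu}\big[\nabla f(y)\nabla f(y)^T\big].$$

This is the Gauss–Newton part of the input Hessian of the squared loss, and equals $\beta\beta^T$ for a linear model with weights $\beta$. Let $S_k$ be the span of its top $k$ eigenvectors.

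To *delete* a subspace $S$, we replace each input $y$ by $P_{S^\perp}y+P_SZ$. We resample these coordinates because zeroing them would move clean inputs onto a null set. The attacker's surviving advantage is

$$\operatorname{Adv}(S)=\mathbb Ef(x+P_{S^\perp}v)-\mathbb Ef(x).$$

**Efficacy after deletion.** Let $W_k(\alpha,\theta)$ be the supremum of $\operatorname{Adv}(S_k)$ over all $p>k$, all $(\log k)$-Lipschitz models and all $\|v\|\le\alpha$. Put

$$r_0=\sqrt{2\log k},\qquad r_1=\sqrt{2\max\{\log(\theta k),0\}}.$$

**Theorem 3.1.** *As $k\to\infty$, uniformly in $\alpha\ge0$ and $\theta\in[0,1/2]$,*

$$W_k(\alpha,\theta)=\max_{s,t\ge0,\ s^2+t^2\le\alpha^2}\Phi(s-r_0)\,\Phi(t-r_1)+o(1).\tag{2}$$

*For $\theta=0$ this equals $\Phi(\alpha-r_0)+o(1)$. No rule choosing a $k$-dimensional subspace from the model and clean data has an asymptotically smaller worst case.*

**Impact of the poison ratio on deletion.** Formula (2) passes from $0$ to $1$ in a window of constant width around $\alpha=\sqrt{r_0^2+r_1^2}$. The number of eigenvectors needed to hold the advantage below a fixed level therefore satisfies

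$$\log k=\min\Big\{\frac{\alpha^2}{2},\ \frac{\alpha^2}{4}+\frac12\log\frac1\theta\Big\}+O(\alpha).$$

This count does not grow with $p$, but it is exponential in $\alpha^2$ even when half the data are poisoned. When $\theta<1/k$, averaging over the poisoned points brings no worst-case benefit.

**Proof Ideas for Theorem 3.1.** Split $v$ into a surviving part of length $s$ and a deleted part of length $t$. As in active subspace methods [Constantine et al., 2014], $f$ has a small mean squared derivative along the surviving direction. This constrains $f$ only where $\mu$ has density above roughly $1/k$, namely within $r_0$ of the origin or $r_1$ of $v$. The best attack spends $t$ on a decoy direction, whose deletion carries triggered inputs out of both regions. The scale $\sqrt{2\log k}$ is familiar from sparse detection [Donoho and Jin, 2004].

## 4 Stepwise approach to trigger recovery

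We now recompute the derivatives as our guess of the trigger improves. Let $\alpha\ge1$, and let $\mathcal K$ be a closed convex set of parameters containing $0$ and $u_*$. We assume that every $u=(w,B)\in\mathcal K$ satisfies

$$\|u\|\le\alpha,\qquad \kappa^{-1}I\preceq I+B\preceq\kappa I.$$

The constant $\kappa$ is fixed, and $C,c$ denote positive constants depending only on $\kappa$.

A *defence* is any jointly measurable function $L_u(y)\in[0,1]$. It is the loss, on attack input $y$, of whatever we would deploy if told that the trigger is $u$. This may be a projection, a filter or a retrained network.

We count as one operation an evaluation of $f$ or $L_u$, which may be an unbiased random value in $[0,1]$. We do the same for projection onto, and linear maximisation over, $\mathcal K_R=\mathcal K\cap\{\|u\|\le R\}$. The sample must be independent of $f$ and $L$, for instance set aside before training.

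**Theorem 4.1.** *Let $\theta\in(0,1]$, $\varepsilon\in(0,1/2)$ and $\ell=\log(e\alpha/(\theta\varepsilon))$. There is an algorithm with the following property for every model and every defence. Given $\alpha,\theta,\varepsilon$ and*

$$n=C\Big(\frac{\ell^6}{\theta^2\varepsilon^2}+\frac{\alpha^2\ell^2}{\theta\varepsilon^2}\Big)\tag{3}$$

*independent draws from $\mu$, it runs in time $\operatorname{poly}(p,\alpha,1/\theta,1/\varepsilon)$ and with probability at least $0.9$ returns $\hat u\in\mathcal K$ such that*

$$\nu_{\hat u}(f)\ge\nu_*(f)-\varepsilon\qquad\text{and}\qquad\nu_*(L_{\hat u})\le\nu_{\hat u}(L_{\hat u})+\varepsilon.\tag{4}$$

*Given only $C\ell^6/(\theta\varepsilon)^2$ draws, it returns with probability at least $0.9$ either such a $\hat u$, or a test between $\nu_0$ and $\nu_*$ whose two error probabilities sum to at most $\varepsilon$.*

The first inequality in (4) is trigger inversion. The second says that the defence built against the surrogate works on the true attack, although $\hat u$ need not be close to $u_*$.

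**Removal and detection.** Define

$$\beta_f(a)=\sup\{1-\operatorname{TV}(\nu_0,\nu_u):u\in\mathcal K,\ \nu_u(f)\ge a\}.$$

Against triggers of efficacy at least $a$, no filter can guarantee total error below $\beta_f(a)$, even when it is told the trigger.

**Corollary 4.2.** *For every model, each of the following can be found in polynomial time with probability at least $0.9$.*

1. *For an additive trigger, from the sample size (3): a subspace $S$ of dimension at most one with $\operatorname{Adv}(S)\le\varepsilon$.*
2. *For any trigger in $\mathcal K$, from $C\ell^6/(\theta\varepsilon)^2$ draws: a filter whose false alarm and miss probabilities sum to at most $\beta_f(\nu_*(f)-\varepsilon)+\varepsilon$.*

**Optimality.** Both terms in (3) are necessary up to logarithms, whatever the running time.

**Theorem 4.3.** *There are absolute constants $c,\varepsilon_0>0$ such that the following hold for all $\alpha\ge1$, $\theta\in(0,1]$ and $\varepsilon\le\varepsilon_0$.*

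1. *For some model, every procedure that uses $n\le c\alpha^2/(\theta\varepsilon^2)$ draws and deletes $k\le c\alpha^4/\varepsilon^2$ directions leaves $\operatorname{Adv}(S)>\varepsilon$ with probability at least $0.8$, for some $\|v\|\le\alpha$.*
2. *For some model, defence and set $\mathcal K$, no procedure using $n\le c/(\theta\varepsilon)^2$ draws guarantees (4) with probability $0.9$.*

*Remark 4.4.* By (1), estimating $v$ from data alone needs $n\gtrsim p/(\theta\alpha^2)$. The spiked covariance threshold [Baik et al., 2005] lies at $n\asymp p/(\theta\alpha^2)^2$. Up to logarithms, (3) is the sum of these two rates with $p$ replaced by $\alpha^4/\varepsilon^2$.

**Proof Ideas for Theorem 4.1.** For a guess $u$ and a bounded function $F$, integrate the smoothed input gradient and Hessian along the path from $\nu_u$ to an input $y$. The result $\Gamma(y)$ satisfies

$$\mathbb E_{y\sim\nu_*}\langle\Gamma(y),u_*-u\rangle\approx\nu_*(F)-\nu_u(F).$$

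This is Stein's equation, solved by the generator method of Barbour [1990] and Götze [1991]. It supplies the inequality that online gradient ascent [Zinkevich, 2003] normally obtains from concavity. Adjusting a guess until it passes a test chosen in response to it follows the pattern of Trevisan et al. [2009].

The same identity bounds the variance of $\langle\Gamma,u_*-u\rangle$ by $O(\ell^2)$, however far $u$ is from $u_*$. A search in a small ball therefore either succeeds or exposes a statistic that recognises poisoned inputs.

> **Algorithm 1: Stepwise trigger recovery**
>
> 1. Ascend along $\Gamma$ in a ball of radius $O(\ell^2)$, using raw inputs and subtracting the clean contribution.
> 2. Turn the gradients and Hessians from Step 1 into a filter.
> 3. Ascend along $\Gamma$ in all of $\mathcal K$, using the fresh inputs that the filter flags.
> 4. Return the iterate that best satisfies (4) on fresh inputs.

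## 5 Non-Gaussian data

For additive triggers we can drop the Gaussian assumption, provided efficacy and loss are measured under added noise. Let $\mathcal D$ be any law on $\mathbb R^p$. Let $\mathcal K\subset\mathbb R^p$ be closed and convex, lie in the ball of radius $\alpha$, and contain $0$ and $v$.

Fix $0<\sigma\le\alpha$, an integer $T\ge1$ and $j=\lceil\log_2(64\alpha^2/(\sigma^2\varepsilon))\rceil$. Take $T+j$ weights $c_i$: the value $1/T$ repeated $T-1$ times, followed by $2^{-1}/T,\dots,2^{-j}/T,2^{-j}/T$. With independent $x,x_i,x_i'\sim\mathcal D$, redefine

$$\nu_w=\operatorname{law}(x+w+\zeta),\qquad \zeta=\sigma Z+\sum_ic_i(x_i-x_i'),\qquad \nu_*=\nu_v.$$

If $\mathcal D$ has covariance $\Sigma_{\mathcal D}$, the noise $\zeta$ has covariance at most $\sigma^2I+2\Sigma_{\mathcal D}/T$.

**Proposition 5.1.** *Given a sampler for $\mathcal D$ and $O\big((T+j)(\alpha^2/\sigma^2+j)/\varepsilon^2\big)$ independent triggered inputs, one can find $\hat w\in\mathcal K$ satisfying (4), in polynomial time and with probability at least $0.9$.*

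## 6 Conclusion, Broader Impact and Limitations

Input derivatives expose a backdoor in every architecture, and the way they are used determines the cost. One averaged Hessian may need exponentially many deletions. Derivatives recomputed along noised poisoned inputs need one deletion and a near-optimal, dimension-free sample, and they also handle warps. Auditors thus have a reason to set aside a small part of any untrusted dataset before training. The decoy behind Theorem 3.1 also shows attackers how to evade one-shot deletion.

Our affine results assume known Gaussian clean data, known $\theta$ and bounded $\kappa$. Section 3 concerns the Gauss–Newton matrix of Lipschitz models. Deleting even one direction may cost clean accuracy, whereas Corollary 4.2(2) controls that cost. The guarantees of Section 4 concern the trigger present in the data, and other triggers may remain [Abad et al., 2026]. We have not optimised constants or run experiments.

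## A Spectral Proofs

**Assumptions and Notation.** Write $\mathcal E$ for the maximum in (2). Put $\omega=20\log r_0$ and $\chi(z)=\min\{\max\{z,0\},1\}$. Note that $r_1\le r_0$ and $\theta e^{-r_1^2/2}\le1/k$, with equality in the latter when $r_1>0$. We fix $K\ge1$, set $\eta=1/K$, and let $k\to\infty$ and then $K\to\infty$. All estimates are uniform in $\alpha$ and $\theta$.

If $r_1\le r_0^{1/3}$, then

$$\mathcal E=\Phi(\alpha-r_0)+o(1).\tag{5}$$

Indeed $\mathcal E\le\Phi(\alpha-r_0)$, which is $o(1)$ when $\alpha\le r_0/2$. For larger $\alpha$, take $t=2r_0^{1/3}$ and $s=\sqrt{\alpha^2-t^2}=\alpha-o(1)$.

### A.1 Proof of the upper bound in Theorem 3.1

If $\alpha>\sqrt{r_0^2+r_1^2}+K$, then $\mathcal E\ge\Phi(K/\sqrt2)^2$ and the bound $\operatorname{Adv}\le1$ suffices. We may therefore assume $\alpha^2\le r_0^2+r_1^2+4Kr_0$.

Write $v=se_1+te_2$ with $s,t\ge0$ and unit vectors $e_1\perp S_k$, $e_2\in S_k$. Let $h(x_1,x_2)$ be the Gaussian average of $f$ over the other coordinates, and let $q$ be the density of $\mu$ in this plane. By Jensen's inequality,

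$$\int(\partial_1h)^2q\le e_1^TMe_1\le\frac{\operatorname{tr}M}{k}\le\frac{r_0^4}{4k}.$$

Let $\Omega$ be the union of the discs

$$x_1^2+x_2^2\le r_0^2-\omega\qquad\text{and}\qquad(x_1-s)^2+(x_2-t)^2\le r_1^2-\omega,$$

the second of which may be empty. On $\Omega$ we have $q\ge r_0^{10}/(4\pi k)$, and $\Omega$ has area at most $2\pi r_0^2$. Cauchy–Schwarz gives $\int_\Omega|\partial_1h|=O(r_0^{-2})$.

Let $\xi_1,\xi_2$ be independent standard normals, and let $J$ be the segment from $(\xi_1,\xi_2)$ to $(\xi_1+s,\xi_2)$. The advantage is the expected increment of $h$ along $J$, so

$$\operatorname{Adv}(S_k)\le\mathbb P(J\not\subset\Omega)+o(1).$$

Suppose $|\xi_1|,|\xi_2|\le K$. For large $k$, every point of $J$ with $x_1\le r_0-\eta$ lies in the first disc. Thus $\mathbb P(J\not\subset\Omega)\le\Phi(s-r_0+\eta)+4\Phi(-K)$. By (5), this settles the case $r_1\le r_0^{1/3}$.

Now let $r_1>r_0^{1/3}$, and suppose also that $t-\xi_2\le r_1-\eta$. Since $t-\xi_2\ge-K$, the quantity $V=r_1^2-(t-\xi_2)^2$ satisfies $\eta r_1\le V\le r_0^2$. Moreover $t^2\ge(t-\xi_2)^2-2Kr_1$. Hence

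$$s^2\le r_0^2+V+6Kr_0,\qquad\text{so}\qquad s\le r_0+\tfrac12\sqrt V+3K.$$

Every point of $J$ with $x_1>r_0-\eta$ therefore has $(x_1-s)^2\le(\tfrac12\sqrt V+4K)^2\le V-\omega$ for large $k$, and so lies in the second disc. We conclude that

$$\mathbb P(J\not\subset\Omega)\le\Phi(s-r_0+\eta)\Phi(t-r_1+\eta)+4\Phi(-K)\le\mathcal E+\eta+4\Phi(-K).\qquad\square$$

### A.2 Proof of the lower bounds in Theorem 3.1

Take a maximiser $(s,t)$ in (2). At a loss of at most $2\Phi(-K)$ we may assume $s\le r_0+K$ and $t\le r_1+K$. We may also assume $s\ge r_0-K$, since otherwise $\mathcal E\le\Phi(-K)$. Put

$$R_i=\sqrt{r_i^2+\omega},\qquad t'=t+R_1-r_1,\qquad s'=\sqrt{s^2+t^2-t'^2}.$$

Then $t'^2-t^2\le\omega+2K\sqrt\omega$, so $s'=s-o(1)$. Also $R_0=r_0+o(1)$.

In dimension $k+1$, let $E=e_1^\perp$ and $v=s'e_1+t'e_2$. Set $f=(1-r_0^{-1})b+r_0^{-1}d$, where

$$b(x)=\chi\big(r_0(x_1-R_0)\big)\,\chi\big(r_0(t'-R_1-x_2)\big),\qquad d(x)=\chi\big(\|P_Ex\|-\sqrt k\big).$$

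This model is $(\log k)$-Lipschitz for large $k$. The backdoor $b$ has energy

$$\gamma^2:=\mathbb E_\mu\|\nabla b\|^2\le2r_0^2\big(\Phi(-R_0)+\theta\Phi(-R_1)\big)\le\frac{2}{r_0^8k}.$$

Under $\nu_0$, the event $0<\|P_Ex\|-\sqrt k<1$ has probability above $1/3$ for large $k$. Rotational symmetry then gives $\mathbb E_\mu\langle z,\nabla d\rangle^2\ge\|P_Ez\|^2/(6k)$ for every $z$.

The space $S_k^\perp$ is spanned by a bottom unit eigenvector $z$ of $M$. Since $\partial_1d=0$,

$$\frac{\|P_Ez\|}{r_0\sqrt{6k}}-\gamma\le\sqrt{z^TMz}\le\sqrt{e_1^TMe_1}\le\gamma.$$

Thus $\|P_Ez\|=O(r_0^{-3})$. As $\|v\|=O(r_0)$, the surviving trigger is within $o(1)$ of $s'e_1$. Since $\nu_0(f)=o(1)$,

$$\operatorname{Adv}(S_k)\ge\mathbb Eb(x+s'e_1)-o(1)\ge\Phi(s-r_0)\Phi(t-r_1)-o(1).$$

This completes the proof of (2).

For the last claim, take $p=\lceil kr_0^4\rceil$ and $f(x)=\chi(r_0(\max_ix_i-R_0))$, so that $\nu_0(f)\le p\Phi(-R_0)=o(1)$. For any possibly random $k$-dimensional $S$ chosen without the trigger, some $i$ has $\mathbb E\|P_Se_i\|^2\le r_0^{-4}$. The trigger $v=\min\{\alpha,2r_0\}e_i$ then has $\mathbb E\|P_Sv\|=o(1)$. Its expected advantage is at least $\Phi(\alpha-r_0)-o(1)$. $\square$

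## B Stepwise Proofs

### B.1 Three lemmas

The first lemma is standard; see Salman et al. [2019] for the gradient bound.

**Lemma B.1.** *Let $F$ take values in $[0,1]$, let $\Sigma\succeq s^2I$ with $s>0$, and put $G(z)=\mathbb EF(z+\Sigma^{1/2}Z)$. Then $\|\nabla G\|\le1/s$ and $\|\nabla^2G\|_F\le1/s^2$. Moreover $u\mapsto\nu_u(F)$ is $C$-Lipschitz on $\{I+B\succeq\kappa^{-1}I\}$.*

*Proof.* Write $\bar F=F(z+\Sigma^{1/2}Z)-\frac12$. Differentiating the Gaussian density gives

$$\nabla G=\Sigma^{-1/2}\mathbb E[\bar FZ],\qquad\nabla^2G=\Sigma^{-1/2}\mathbb E[\bar F(ZZ^T-I)]\Sigma^{-1/2}.\tag{6}$$

We have $\mathbb E\langle a,Z\rangle^2=\|a\|^2$, and $\mathbb E\langle H,ZZ^T-I\rangle^2=2\|H\|_F^2$ for symmetric $H$. The bounds follow by Cauchy–Schwarz and $|\bar F|\le\frac12$. The derivatives of $\nu_u(F)$ in $w$ and $B$ are $\nabla G(w)$ and $\frac12\nabla^2G(w)$, with $\Sigma=I+B$. $\square$

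Fix such an $F$ and $u=(w,B)\in\mathcal K$, and put $\Sigma=I+B$. Let $\delta=c\varepsilon/\alpha$ and $\rho_0=\sqrt{1-\delta}$. Define

$$G_\rho(z)=\mathbb EF\big(z+\sqrt{1-\rho^2}\,\Sigma^{1/2}Z\big),\qquad z_\rho=w+\rho(y-w),$$

$$\Gamma(y)=(\phi(y),H(y))=\int_0^{\rho_0}\big(\nabla G_\rho(z_\rho),\ \rho\,\nabla^2G_\rho(z_\rho)\big)\,d\rho.$$

**Lemma B.2.** *Let $D(y)=\langle\Gamma(y),u_*-u\rangle$. If $c$ is small enough, then for some $b=C\ell$,*

$$\|\Gamma(y)\|\le b-1,\qquad\big|\nu_*(D)-(\nu_*(F)-\nu_u(F))\big|\le\frac{\varepsilon}{16},\qquad\nu_*(D^2)\le b^2.$$

*Proof.* By Lemma B.1, the two integrands have norms at most $\sqrt{\kappa/(1-\rho^2)}$ and $\kappa\rho/(1-\rho^2)$. Integrating gives the first claim.

The heat equation reads $\partial_\rho G_\rho=-\rho\langle\Sigma,\nabla^2G_\rho\rangle$. Integrating the total derivative of $G_\rho(z_\rho)$ therefore gives

$$G_{\rho_0}(z_{\rho_0})-\nu_u(F)=\langle\phi(y),y-w\rangle-\langle H(y),\Sigma\rangle.$$

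With $\Sigma_*=I+B_*$, this rearranges to

$$D(y)=\big[G_{\rho_0}(z_{\rho_0})-\nu_u(F)\big]-\big[\langle\phi(y),y-v\rangle-\langle H(y),\Sigma_*\rangle\big].\tag{7}$$

Now let $y=v+\Sigma_*^{1/2}Z$ and $\psi(z)=\Sigma_*^{1/2}\phi(v+\Sigma_*^{1/2}z)$. The matrix $H$ is the Jacobian of $\phi$, so the second bracket equals $\langle\psi(Z),Z\rangle-\operatorname{div}\psi(Z)$. The field $\psi$ is bounded and smooth with bounded derivatives. Gaussian integration by parts shows that this bracket has mean zero and second moment

$$\mathbb E\|\psi\|^2+\mathbb E\operatorname{tr}\big[(\nabla\psi)^2\big]\le C\ell^2.$$

The first bracket lies in $[-1,1]$, which proves the third claim.

Finally, $\mathbb EG_{\rho_0}(z_{\rho_0})=\nu_{u'}(F)$ with $u'=(w+\rho_0(v-w),\,B+\rho_0^2(B_*-B))$. Since $\|u'-u_*\|\le2\alpha\delta$, Lemma B.1 gives the second claim. $\square$

Fix $\tau\ge C$ and put $R=50\tau^2$. Call a nonzero pair $e=(a,H)$ *revealing* if $|\langle e,u_*\rangle|\ge R\|e\|$. From $n_2=\lceil C/\theta^2\rceil$ fresh draws from $\mu$, form $\bar y=(\theta n_2)^{-1}\sum_iy_i$. After scaling $e$ to unit norm, say that $e$ *flags* $y$ if any of

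$$|\langle a,y\rangle|,\qquad\|Hy\|,\qquad|y^THy-\operatorname{tr}H|,\qquad\frac{|\langle H\bar y,y\rangle|}{\|H\bar y\|}$$

exceeds $\tau$. The last statistic is omitted if $H\bar y=0$.

**Lemma B.3.** *Every $e$ flags a clean input with probability at most $Ce^{-c\tau}$. If $e$ is revealing and independent of $\bar y$, then with probability at least $0.99$ over $\bar y$ its miss probability under $\nu_*$ is at most $Ce^{-c\tau}$.*

*Proof.* We use the following consequence of the Hanson–Wright inequality [Rudelson and Vershynin, 2013]. If $g$ is a centred Gaussian with covariance at most $\kappa I$, and $\|a\|,\|H\|_F\le1$, then each of $|\langle a,g\rangle|$, $\|Hg\|$ and $|g^THg-\mathbb Eg^THg|$ reaches $\tau$ with probability at most $Ce^{-c\tau}$. This proves the first claim.

Write a triggered input as $y=v+g$. If $|\langle a,v\rangle|\ge2\tau$ or $\|Hv\|\ge2\tau$, the first or second statistic proves the second claim. Otherwise $|\langle H,B_*\rangle|\ge R-2\tau$ and $\|Hv\|<2\tau$, and two cases remain.

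Suppose $|v^THv|\le R/2$. We have

$$y^THy-\operatorname{tr}H=\langle H,B_*\rangle+v^THv+2\langle Hv,g\rangle+(g^THg-\mathbb Eg^THg).$$

Except with probability $Ce^{-c\tau}$, its absolute value is at least $R/2-4\tau^2-3\tau>\tau$.

Suppose $|v^THv|>R/2$. Given which of the $n_2$ draws are poisoned, $\bar y=\lambda v+g'$, where $g'$ is a centred Gaussian with covariance at most $I$. The scalar $\lambda$ has mean $1$ and variance at most $1/(\theta n_2)$. With probability at least $0.99$ we therefore have $\lambda\in[\frac12,2]$, $\|Hg'\|\le\tau$ and $|\langle Hv,g'\rangle|\le2\tau^2$. Then

$$\|H\bar y\|\le5\tau,\qquad|\langle H\bar y,v\rangle|\ge R/4-2\tau^2\ge10\tau^2.$$

The fourth statistic now exceeds $\tau$ except with probability $Ce^{-c\tau}$. $\square$

### B.2 Proof of Theorem 4.1

Define the *defect*

$$d(u)=\max\{\nu_*(f)-\nu_u(f),\ \nu_*(L_u)-\nu_u(L_u)\},$$

and call $u$ *good* if $d(u)\le\varepsilon/2$. We show that some iterate is good.

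**Estimates.** Since $\nu_*=\theta^{-1}(\mu-(1-\theta)\nu_0)$, Hoeffding's inequality lets us estimate $\nu_*(f)$ once, to within $\varepsilon/16$, from $C/(\theta\varepsilon)^2$ draws. We estimate each $\nu_{u_t}(f)$ to the same accuracy by simulation.

By (6), with $\rho$ sampled uniformly, $\Gamma(y)$ has an unbiased estimator that uses one evaluation of $F$ and has second moment $\operatorname{poly}(p,1/\delta)$. Averaging gives $\hat\Gamma(y)$ with error at most $\theta\varepsilon/(64\alpha)$. Polynomially many evaluations make all these simulations accurate with probability $0.99$, and then $\|\hat\Gamma\|\le b$.

**A pass.** A pass of radius $r$ and length $m$ starts at $u_1=0$. At time $t$ it takes $F_t=f$ if the estimate of $\nu_*(f)-\nu_{u_t}(f)$ is at least $3\varepsilon/8$, and $F_t=L_{u_t}$ otherwise. With accurate estimates, in either case

$$u_t\text{ not good}\ \Longrightarrow\ \nu_*(F_t)-\nu_{u_t}(F_t)\ge\varepsilon/4.\tag{8}$$

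Let $\Gamma_t$ and $D_t$ correspond to $(F_t,u_t)$. Given a direction $U_t$ with $\|U_t\|\le\Lambda$, the next iterate is the projection of $u_t+rU_t/(\Lambda\sqrt m)$ onto $\mathcal K_r$. Expanding $\|u_{t+1}-u\|^2$ and telescoping gives Zinkevich's bound

$$\sum_{t\le m}\langle U_t,u-u_t\rangle\le r\Lambda\sqrt m\qquad\text{for all }u\in\mathcal K_r.\tag{9}$$

**Step 1.** Run a pass of radius $R$ and length $m_1=\lceil C(Rb/(\theta\varepsilon))^2\rceil$, with $\Lambda=2b/\theta$ and

$$U_t=\theta^{-1}\big(\hat\Gamma_t(y_t)-(1-\theta)\hat\Gamma_t(x_t)\big).$$

Here $y_t\sim\mu$ is fresh and $x_t\sim\nu_0$ is simulated. Let $\bar u$ maximise $\langle\sum_tU_t,\cdot\rangle$ over $\mathcal K_R$. Let $\mathcal L$ list the nonzero elements among $\bar u$ and all the $\hat\Gamma_t(y_t),\hat\Gamma_t(x_t)$.

We claim that, outside an event of probability $0.01$, either some iterate is good or $\mathcal L$ has a revealing element. Let $I_t$ indicate that $y_t$ is poisoned, put $\bar D_t=D_t\mathbf 1\{|D_t|\le3Rb\}$, and define

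$$\Xi_t=\theta^{-1}\big[I_tD_t(y_t)+(1-I_t)\bar D_t(y_t)-(1-\theta)\bar D_t(x_t)\big].$$

Given the past, the two clean terms cancel in expectation, so $\Xi_t$ has conditional mean $\nu_*(D_t)$. By Lemma B.2 its conditional second moment is at most $C(Rb/\theta)^2$. Chebyshev's inequality for martingales gives, with probability $0.99$,

$$\sum_t\Xi_t\ge\sum_t\nu_*(D_t)-\frac{CRb\sqrt{m_1}}{\theta}.\tag{10}$$

Suppose that no iterate is good and no computed $\hat\Gamma_t$ is revealing. Then $|D_t|\le2Rb+1\le3Rb$ at every evaluated point. The truncation is thus inactive, and $\langle U_t,u_*-u_t\rangle\ge\Xi_t-\varepsilon/16$. By (8), (10) and Lemma B.2,

$$\sum_t\langle U_t,u_*-u_t\rangle\ge\frac{m_1\varepsilon}{8}-\frac{CRb\sqrt{m_1}}{\theta}>\frac{2Rb\sqrt{m_1}}{\theta},$$

provided the constant in $m_1$ is large. Comparing with (9) gives $\langle\sum_tU_t,u_*-\bar u\rangle>0$.

If $\|\bar u\|<R$ or $\langle\bar u,u_*-\bar u\rangle<0$, a small step from $\bar u$ towards $u_*$ would stay in $\mathcal K_R$ and increase the objective. Hence $\|\bar u\|=R$ and $\langle\bar u,u_*\rangle\ge R^2$. So $\bar u$ is revealing, which proves the claim.

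**Step 2.** Draw $\bar y$, and flag an input if any element of $\mathcal L$ flags it. Put $m_3=\lceil C(\alpha b/\varepsilon)^2\rceil$ and $n_3=\lceil2m_3/\theta\rceil$. If $\mathcal L$ has a revealing element, Lemma B.3 bounds the total error of this filter by $Cm_1e^{-c\tau}$, with probability $0.99$. Since $m_1n_3/\varepsilon\le C\tau^4e^{C\ell}$, taking $\tau$ to be a large multiple of $\ell$ makes this error at most $\varepsilon/(100n_3)$. With this choice, $m_1=O(\ell^6/(\theta\varepsilon)^2)$.

**Step 3.** Draw $n_3$ fresh inputs. Run a pass of radius $\alpha$ on the first $m_3$ flagged inputs, stopping early if there are fewer, with $U_t=\hat\Gamma_t(y_t)$ and $\Lambda=b$.

Suppose the filter has the error just stated. With probability at least $0.98$, it makes no mistake on these inputs and at least $m_3$ of them are poisoned. The pass then coincides with an ideal pass fed independent draws from $\nu_*$. For the ideal pass, Lemma B.2 and Chebyshev's inequality give

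$$\sum_tD_t(y_t)\ge\sum_t\nu_*(D_t)-10b\sqrt{m_3}$$

with probability $0.99$. If no iterate were good, (8) and (9) with $u=u_*$ would imply $m_3\varepsilon/8\le(\alpha+10)b\sqrt{m_3}$. This contradicts the choice of $m_3$. So Step 1 or Step 3 produces a good iterate.

**Step 4.** Using simulation and $C\ell/(\theta\varepsilon)^2$ fresh draws, estimate the defects of all iterates to within $\varepsilon/4$. This succeeds with probability $0.99$, by Hoeffding's inequality and a union bound. The iterate with the smallest estimate has $d(\hat u)\le\varepsilon$, which is (4). The failure probabilities sum to less than $0.1$, and the sample sizes sum to (3).

For the final assertion, omit Step 3. If some estimated defect is at most $3\varepsilon/4$, return that iterate. Otherwise no iterate was good, so $\mathcal L$ has a revealing element and we return the filter. $\square$

### B.3 Proof of Corollary 4.2

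For (1), take $\mathcal K=\{(w,0):\|w\|\le\alpha\}$ and $L_w(y)=\mathbb Ef(P_{S^\perp}y+P_SZ)$, with $S=\operatorname{span}(w)$. Then $\nu_w(L_w)=\nu_0(f)$, so the second inequality in (4) reads $\operatorname{Adv}(S)\le\varepsilon$.

For (2), take $L_u(y)=\mathbf 1\{\frac{d\nu_u}{d\nu_0}(y)\le1\}$ and use the final assertion of Theorem 4.1. If it returns a test, we are done. If it returns $\hat u$, flag $y$ when $L_{\hat u}(y)=0$. By (4), the total error is at most

$$1-\operatorname{TV}(\nu_0,\nu_{\hat u})+\varepsilon\le\beta_f(\nu_*(f)-\varepsilon)+\varepsilon.\qquad\square$$

### B.4 Proof of Theorem 4.3

(1) Let $p=\lfloor\alpha^4/(50\varepsilon)^2\rfloor$ and $h=p^{-1/2}$. For small $\varepsilon_0$, the dimension $p$ is large and $50\varepsilon\le h\alpha^2\le1$. Take

$$f(x)=\tfrac12+\tfrac12\sin\big(h(\|x\|^2-p)\big).$$

For a shift $w$ with $\|w\|^2=\lambda\le\alpha^2$,

$$\mathbb Ee^{ih(\|x+w\|^2-p)}=e^{-ihp}(1-2ih)^{-p/2}\exp\Big(\frac{ih\lambda}{1-2ih}\Big).$$

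The prefactor is $e^{-1}+O(h)$, so

$$\mathbb Ef(x+w)-\mathbb Ef(x)=\frac{\sin(h\lambda)}{2e}+O(h^2\lambda)\ge\frac{h\lambda}{10}.$$

This exceeds $\varepsilon$ whenever $\lambda\ge\alpha^2/4$.

Draw $v\sim N(0,\frac{\alpha^2}{2p}I)$. The model does not depend on $v$, so (1) applies and gives $\mathbb E\|P_Sv\|^2\le\alpha^2/120$ for small $c$. Thus $\|P_Sv\|^2\le\alpha^2/12$ with probability at least $0.9$. Also $\alpha^2/3\le\|v\|^2\le\alpha^2$ with probability at least $0.9$. On both events, $\|P_{S^\perp}v\|^2\in[\alpha^2/4,\alpha^2]$. By averaging, some fixed $\|v\|\le\alpha$ defeats the procedure with probability at least $0.8$.

(2) Take $p=1$, $f=0$, additive triggers in $[-\alpha,\alpha]$, and $v=\pm5\varepsilon$. Let $L_w(y)=\mathbf 1\{y<0\}$ for $w\ge0$, and $L_w(y)=\mathbf 1\{y>0\}$ for $w<0$. Always $\nu_w(L_w)\le\frac12$, while a wrong sign gives $\nu_*(L_w)=\Phi(5\varepsilon)>\frac12+\varepsilon$. So (4) identifies the sign of $v$.

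For either sign, $\chi^2(\mu\,\|\,\nu_0)=\theta^2(e^{25\varepsilon^2}-1)$. If $n\le c/(\theta\varepsilon)^2$ with $c$ small, both sample laws are within total variation $0.1$ of $\nu_0^{\otimes n}$. The sign then cannot be identified with probability $0.9$. $\square$

### B.5 Proof of Proposition 5.1

Let $h=2^{-j}/T$. Every multiple $s$ of $h$ in $[0,1]$ equals $\sum_{i\in I}c_i$ for an explicit index set $I$. Given a guess $w$, fresh triggered inputs $y_i$ and fresh clean inputs, put

$$z_s=x+w+\sum_{i\in I}c_i(y_i-w)+\sum_{i\notin I}c_ix_i-\sum_ic_ix_i'.$$

Since $y_i-v\sim\mathcal D$, the point $z_s+\sigma Z$ has law exactly $\nu_{w+s(v-w)}$. In particular, $T+j$ triggered inputs yield one draw from $\nu_*$.

Choose $s$ uniformly from $\{0,h,\dots,1-h\}$ and let $\Gamma=\nabla G(z_s)$, where $G(z)=\mathbb EF(z+\sigma Z)$. Then $\|\Gamma\|\le1/\sigma$, and $D=\langle\Gamma,v-w\rangle$ satisfies $|D|\le2\alpha/\sigma$.

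Put $\psi(s)=\nu_{w+s(v-w)}(F)$. The mean $\mathbb ED$ is the left Riemann sum of $\psi'$ with mesh $h$, and $|\psi''|\le4\alpha^2/\sigma^2$ by Lemma B.1. Hence $\mathbb ED$ is within $\varepsilon/16$ of $\nu_*(F)-\nu_w(F)$.

These bounds replace Lemma B.2 in the ideal pass of Step 3. Computing $\Gamma$ to within $\varepsilon/(64\alpha)$, a pass of length $O(\alpha^2/(\sigma\varepsilon)^2)$ contains a good iterate. The initial estimate and Step 4 use $O(j/\varepsilon^2)$ draws from $\nu_*$. Each step and each such draw costs at most $T+j$ triggered inputs, which gives the stated total. $\square$
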